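\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\allowdisplaybreaks

\title{Trade-off between Clean and Poisoned Error\\ in Learning with an Unknown Poisoning Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In instance-targeted poisoning, an attacker who knows the test point rewrites an $\eta$ fraction of the $n$ training examples. For realizable classification with VC dimension $d$, the optimal error is $\Theta(\min\{1,d\eta\})$, but the learners known to attain it take $\eta$ as an input. We determine what is lost when $\eta$ is unknown. For every hypothesis class, the smallest poisoned error of a learner whose error on clean data is at most $\epsilon$ is $\eta\,\st_{\lceil\epsilon/\eta\rceil}(\lceil 2/\eta\rceil)$, up to universal constant factors in $\epsilon$ and in the error. Here $\st_k$ is a combinatorial parameter that decreases from the star number to the order of $d$ as $k$ grows. One deterministic learner attains this bound for all $\eta$ at once, up to an additive $\epsilon$ and a factor $O(\log d)$ in $\epsilon$, and this factor cannot be removed. It follows that a single learner can withstand every $o(n)$ budget if and only if the star number is finite. For halfspaces, every learner that keeps constant accuracy under a budget $\hat\eta\le 1/d$ has error $\Omega(d\hat\eta)$ even on clean data, however large $n$ is, and not knowing the budget costs a factor $\Theta(\sqrt{n/d})$.
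\end{abstract}

\section{Introduction}
Training sets are often collected from sources that the learner does not control, which exposes the learner to data poisoning. In an \emph{instance-targeted} attack, the attacker has a particular test point in mind and edits the training set to change the prediction there. The edits may differ from one test point to the next. Hence a learner whose output always stays accurate on average can still be defeated at every point that is attacked.

The standard defense trains on small pieces of the data and takes a vote \citep{levine2021,jia2021}. Along these lines, \citet{gao2021} showed that every PAC learnable class remains learnable when $o(n)$ of the $n$ examples are poisoned. \citet{hanneke2022} then found the optimal realizable error, $\Theta(\min\{1,d\eta\})$ for VC dimension $d$ and poisoned fraction $\eta$. In both works the size of the pieces is computed from the budget, which the defender rarely knows. Guarding against a fraction $\hat\eta$ calls for pieces of about $1/\hat\eta$ examples, so the guarantee stays at $O(d\hat\eta)$ even if nobody attacks and $n$ is huge. In other robust problems such tuning is avoidable. Empirical risk minimization (ERM) handles untargeted poisoning at every level \citep{bshouty2002}, and robust parameter estimators can be freed from the corruption level by a general reduction \citep{jain2022}. For targeted poisoning, we know of no earlier answer to the corresponding question:

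\begin{tcolorbox}[colback=blue!3!white,colframe=blue!60!black]
\textit{\textbf{Q:} Can one learner be optimal against targeted poisoning without knowing the budget? If not, which errors can it attain at the different budgets simultaneously?}
\end{tcolorbox}

\subsection{Our Contributions}
We answer this question for every binary class of VC dimension $d\ge2$ in the realizable setting. We introduce the $k$-star numbers $\st_k$ and prove that they determine the trade-off between the clean error and the error at any given budget, up to universal constants (Theorems \ref{thm:lower} and \ref{thm:upper}). We then give a one-parameter family of learners which take no budget as input and match the whole error curve of any competitor, up to a constant factor and $O(\log d)$ times the competitor's clean error (Theorem \ref{thm:all}). The logarithm is an actual cost of serving many budgets at once (Theorem \ref{thm:log}).

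In particular, the first part of the question has a negative answer for intervals, for halfspaces in the plane, and for every other class of infinite star number. For these classes, each learner whose clean error tends to $0$ has error tending to $1$ under some $o(n)$ budget (Theorem \ref{thm:price}). All lower bounds hold for improper learners with private randomness, and all upper bounds are attained by deterministic learners.

\subsection{Related Works}
Besides the works above, \citet{blum2021} study targeted attacks that only add correctly labeled points, and \citet{chornomaz2025} study the agnostic setting for a given budget. \citet{balcan2022} use the agreement region of the low-error hypotheses to describe the points where a prediction can be certified correct. The star number, which bounds the mass of the complementary region, is due to \citet{hanneke2015}. Our learners combine partition voting with one-inclusion graphs \citep{haussler1994} and with predictors that may abstain \citep{elyaniv2010}. Exchanging mistakes for abstentions was studied in online learning by \citet{sayedi2010} and characterized there by \citet{zhang2016}. Our lower bounds apply the guarantees for two corruption levels to the same input. This device is used for Byzantine vector aggregation by \citet[Theorem 2]{chen2025}.

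\section{Preliminaries}
\textbf{Learning Problem with Targeted Poisoning:} Let $\cH\subseteq\{0,1\}^{\cX}$ have VC dimension $2\le d<\infty$, and let $n\ge d$. For a distribution $D$ on $\cX\times\{0,1\}$, write $\err_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. We call $D$ realizable if $\err_D(h)=0$ for some $h\in\cH$. A learner $\cA$ maps a sequence $S$ of $n$ examples and a point $x$ to a possibly random label $\cA(S,x)$. For a budget $b\in\{0,\ldots,n-1\}$, let $B_b(S)$ be the set of sequences that differ from $S$ in at most $b$ positions. Define
\begin{align}
R(\cA,D,b)=\E_{S\sim D^n,\,(x,y)\sim D}\Big[\sup_{S'\in B_b(S)}\Pr[\cA(S',x)\ne y]\Big],\qquad
R(\cA,b)=\sup_{D\text{ realizable}}R(\cA,D,b),\nonumber
\end{align}
where the inner probability is over the learner's coins. For deterministic learners this is the risk of \citet{hanneke2022}. It is nondecreasing in $b$, and $R(\cA,0)$ is the \emph{clean error}. We normalize the budget as
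\[
\eta_b=\frac{b+1}{n}\in(0,1],
\]
so that the same formulas cover $b=0$. We make the customary measurability assumptions, which are automatic when $\cX$ is countable.

\medskip
\noindent\textbf{One-Inclusion Graphs:} For finite $Z\subseteq\cX$, the graph $G(Z)$ has as vertices the restrictions $\cH|_Z$. Two vertices are neighbors if they differ at exactly one point of $Z$, called the \emph{direction} of the edge. The edges at a vertex have distinct directions. The \emph{star number} $\st\in\mathbb{N}\cup\{\infty\}$ is the supremum of the degrees in all these graphs \citep{hanneke2015}. We use two results of \citet{haussler1994}.
\begin{itemize}
\item[(H1)] Every set $W$ of vertices of $G(Z)$ spans at most $d|W|$ edges.
\item[(H2)] There is a deterministic learner $\cA_0$ with $R(\cA_0,0)\le d/(n+1)$.
\end{itemize}

\noindent\textbf{Cascaded Voting Algorithm:} An \emph{abstaining predictor} maps a sequence of examples and a point to an element of $\{0,1,\bot\}$. Algorithm \ref{alg:cascade} holds a series of votes among such predictors. It starts with many small blocks, whose vote is hard to overturn, and moves to fewer and larger blocks only if no label wins an absolute majority. With one level and no abstentions, it is the partition voting of \citet{levine2021} and \citet{hanneke2022}.

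\begin{algorithm}[h]
\caption{Cascaded Voting}\label{alg:cascade}
\begin{algorithmic}
\STATE \textbf{Input:} Sample $S$, test point $x$, a finite set $\cQ$ of positive integers (levels), deterministic abstaining predictors $\{P_q\}_{q\in\cQ}$.
\FOR{$q\in\cQ$ in decreasing order}
\STATE Let $T_1,\ldots,T_{4q}$ be the first $4q$ consecutive blocks of $S$ of size $\lfloor n/(4q)\rfloor$ (possibly zero).
\STATE If a label $y\in\{0,1\}$ occurs more than $2q$ times among $P_q(T_1,x),\ldots,P_q(T_{4q},x)$, \textbf{return} $y$.
\ENDFOR
\STATE \textbf{return} $\cA_0(S,x)$.
\end{algorithmic}
\end{algorithm}

\section{Error Analysis for a Single Budget}\label{sec:single}
We first consider a learner that has to do well in two situations, on clean data and under one given budget. The following structure is what makes these two goals conflict.

\begin{definition}[$k$-star number]\label{def:star}
For positive integers $m,k$, an \emph{$(m,k)$-pair} on a finite set $Z\subseteq\cX$ consists of two nonempty sets $U,V\subseteq\cH|_Z$, not necessarily disjoint, such that every $u\in U$ has at least $m$ neighbors in $V$ and every $v\in V$ has at least $k$ neighbors in $U$. The \emph{$k$-star number} $\st_k(N)$ is the largest $m$ such that some $Z$ with $|Z|\le N$ carries an $(m,\min\{k,m\})$-pair. For $\epsilon>0$ and $\eta\in(0,1]$, set
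\begin{align}
\Psi(\epsilon,\eta)=\eta\cdot\st_{\lceil\epsilon/\eta\rceil}\big(\lceil 2/\eta\rceil\big).\label{eq:Psi}
\end{align}
\end{definition}

These numbers interpolate between the star number and the VC dimension. Table \ref{table:star} shows that they can do so in very different ways.

\begin{lemma}\label{lemma:basic}
$\st_k(N)$ is nondecreasing in $N$ and nonincreasing in $k$, and
\[
\min\{d,N\}\le\st_k(N)\le\st_1(N)=\min\{\st,N\}.
\]
Moreover, $\st_k(N)\le 2d$ whenever $k>2d$.
\end{lemma}

\begin{table}[h]
\centering
\caption{The $k$-star numbers of three classes of VC dimension $d$, up to constant factors (Proposition \ref{prop:examples}).}\label{table:star}
\begin{tabular}{lccc}
\hline
 & Parities & Monotone conjunctions & Halfspaces\\ \hline
$k<d/2$ & $\min\{N,d\}$ & $\min\{N,\,d\,2^{\Theta(d/k)}\}$ & $N$\\
$k>2d$ & $\min\{N,d\}$ & $\min\{N,d\}$ & $\min\{N,d\}$\\ \hline
\end{tabular}
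\end{table}

\subsection{Lower Bound on the Poisoned Error}
\begin{thm}\label{thm:lower}
Let $\epsilon>0$. Every learner with $R(\cA,0)\le\epsilon$ satisfies, for every budget $b$,
\[
R(\cA,b)\ge\frac1{24}\Psi(24\epsilon,\eta_b)\ge\frac1{24}\min\{1,d\eta_b\}.
\]
\end{thm}
\noindent\textbf{Remark:} The last expression has the order of the known lower bound of \citet{hanneke2022}. The middle one can be much larger when $\epsilon$ is small compared with $d\eta_b$. The attack only relabels the copies of the test point in the training set, and the poisoned sample is still consistent with $\cH$.

\subsection{Upper Bound on the Poisoned Error}
\begin{thm}\label{thm:upper}
For every $\epsilon\ge 2d/n$ and every budget $\hat b$, Algorithm \ref{alg:cascade} with the single level $q=\hat b+1$ and a suitable predictor satisfies
\[
R(\cA,0)\le\epsilon\qquad\text{and}\qquad R(\cA,\hat b)\le 32\,\Psi(\epsilon/32,\eta_{\hat b}).
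\]
\end{thm}
\noindent\textbf{Remark:} The condition on $\epsilon$ only costs a constant, because Theorem \ref{thm:lower} gives $R(\cA,0)\ge d/(24n)$ for every learner. For $\epsilon>64d\eta_{\hat b}$, Lemma \ref{lemma:basic} gives $R(\cA,\hat b)\le64d\eta_{\hat b}$, which is the rate of \citet{hanneke2022}.

\subsection{Proof Sketch for Theorems \ref{thm:lower} and \ref{thm:upper}}
Let $u$ and $v$ be neighbors in direction $x$, and suppose the mass of $x$ is well below $\eta_b$. A clean sample labeled by $v$ is then also a poisoned sample labeled by $u$. Whatever the learner predicts at $x$, it pays either in clean error under $v$ or in poisoned error under $u$. Summing over the edges of a pair gives the next inequality, proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lemma:pair}
If a set of at most $N$ points carries an $(m,k)$-pair and $N\eta_b\ge1$, then every learner satisfies
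\begin{align}
\frac{R(\cA,b)}{m}+\frac{R(\cA,0)}{k}\ge\frac1N\Big(1-\frac1m\Big)\Big(1-\frac1{N\eta_b}\Big).\label{eq:pair}
\end{align}
\end{lemma}

For the upper bound, we show that pairs are the only obstruction. An \emph{$(\alpha,\beta)$-orientation} of a graph orients some of its edges so that each vertex has at most $\alpha$ outgoing edges and at most $\beta$ unoriented edges.

\begin{lemma}\label{lemma:orient}
Let $k,N\ge1$ and $s=\st_k(N)$.
\begin{enumerate}
\item Every $G(Z)$ with $|Z|\le N$ has a $(\min\{k-1,s\},\,s)$-orientation.\label{item:exists}
\item If every $G(Z)$ with $|Z|\le N$ has an $(\alpha,\beta)$-orientation and $k\ge2\alpha$, then $s\le2(\alpha+\beta)$.\label{item:converse}
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:predictor}
Given $k$ and $N$, fix for each $Z$ with $|Z|\le N$ an orientation as in Item \ref{item:exists} of Lemma \ref{lemma:orient}. The predictor $P_{k,N}$ receives $N-1$ examples $T$ and a point $x$. It forms the set $Z$ consisting of $x$ and the points of $T$, and finds the vertices of $G(Z)$ consistent with $T$. There are at most two. If there is one, it outputs the label of that vertex at $x$. If there are two, they form an edge, and it outputs the label at $x$ of the head of this edge, or $\bot$ if the edge is unoriented. If there is none, it outputs $\bot$.
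\end{definition}

A leave-one-out argument shows that $P_{k,N}$ is wrong with probability at most $(k-1)/N$ and abstains with probability at most $\st_k(N)/N$. We use it with $N$ of order $1/\eta_{\hat b}$. On clean data, an inconclusive vote is harmless, since the decision passes to $\cA_0$, which uses the whole sample. Under attack, a clear majority cannot be overturned. Thus wrong votes are charged to both errors, while abstentions are charged only to the poisoned error. Appendix \ref{app:upper} has the details.

\subsection{Summary: Trade-off for a Single Budget}
For every class, every budget $b$ and every $\epsilon\ge2d/n$, the two theorems give
\begin{align}
\frac1{24}\Psi(24\epsilon,\eta_b)\ \le\ \inf\big\{R(\cA,b):R(\cA,0)\le\epsilon\big\}\ \le\ 32\,\Psi(\epsilon/32,\eta_b).\label{eq:frontier}
\end{align}
In words, accepting a clean error of order $k\eta_b$ buys a poisoned error of order $\st_k\eta_b$, and no less.

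\section{Error Analysis for All Budgets}\label{sec:all}
We now study the whole curve $b\mapsto R(\cA,b)$ of a single learner.

\subsection{Failure under a Misestimated Budget}
\begin{thm}\label{thm:cliff}
Let $k\ge1$, and suppose that for every $N\ge k$ some set of $N$ points carries an $(N-k+1,k)$-pair. Then for every learner and every $b$ with $k\eta_b\le1$,
\[
R(\cA,b)\ge1-4\sqrt{\frac{R(\cA,0)}{k\eta_b}}.
\]
\end{thm}
\noindent\textbf{Remark:} The hypothesis holds with $k=1$ whenever $\st=\infty$. For halfspaces it holds with $k=\lfloor(d-1)/2\rfloor\ge d/4$ (Proposition \ref{prop:examples}), so both directions of misestimation are costly for \emph{every} learner of halfspaces. Let $\eta_b,\eta_{\hat b}\le1/d$.
\begin{itemize}
\item \emph{Budget set too high.} If $R(\cA,\hat b)\le1/2$, then $R(\cA,0)\ge d\eta_{\hat b}/256$. Preparing for an attack costs as much, in order, as the optimal error under that attack.
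\item \emph{Budget set too low.} If $R(\cA,\hat b)\le Cd\eta_{\hat b}$, then $R(\cA,b)\ge1-8\sqrt{C\eta_{\hat b}/\eta_b}$. A learner that is rate-optimal at one budget is almost always wrong at a large constant multiple of that budget.
\end{itemize}

The conflict is also present for each fixed distribution. Call a sequence of learners $(\cA_n)$, one for each sample size, \emph{consistent} if $R(\cA_n,D,0)\to0$ for every realizable $D$, at any rate. Let
\[
\Delta_D(r)=\Pr_{(x,y)\sim D}\big[\text{some }h\in\cH\text{ has }\err_D(h)<r\text{ and }h(x)\ne y\big].
\]
\begin{thm}\label{thm:fixed}
For every consistent $(\cA_n)$, every realizable $D$ and every $r\in(0,1)$,
\[
\liminf_{n\to\infty}R(\cA_n,D,\lfloor rn\rfloor)\ge\Delta_D(r).
\]
For any ERM rule, the corresponding limit superior is at most $\Delta_D(r')$ for every $r'>2r$.
\end{thm}
\noindent\textbf{Remark:} Up to a factor of two in the budget, every consistent learner is asymptotically as vulnerable as the worst ERM rule. The ERM bound is the agreement-region argument of \citet{balcan2022}.

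\subsection{One Learner for All Budgets}
\begin{thm}\label{thm:all}
Let $\lambda=\log_2(16d)$. For every $\epsilon\ge2d/n$ there is an instance $\cA_\epsilon$ of Algorithm \ref{alg:cascade} such that $R(\cA_\epsilon,0)\le\epsilon$ and
\begin{align}
R(\cA_\epsilon,b)\le\epsilon+64\,\Psi\Big(\frac{\epsilon}{64\lambda},\eta_b\Big)\quad\text{for all }b.\label{eq:all}
\end{align}
Consequently, for every learner $\cB$ there is an $\epsilon$ such that
\begin{align}
R(\cA_\epsilon,b)\le1536\big[R(\cB,b)+\lambda R(\cB,0)\big]\quad\text{for all }b.\label{eq:complete}
\end{align}
\end{thm}
\noindent\textbf{Proof Sketch of Theorem \ref{thm:all}:} We use one level for each power of two and give all levels the same allowance for wrong votes. Levels with many blocks get $k=1$ and never cast a wrong vote on clean data. At levels with few blocks the out-degrees are at most $2d$, so their costs form a geometric series. Only $O(\log d)$ levels lie in between, whatever the value of $n$. See Appendix \ref{app:all}.

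\medskip
The next result shows that the costs of these intermediate levels can really add up.

\begin{thm}\label{thm:log}
For all integers $J,K\ge1$ there is a finite class of VC dimension $d=2^{J+1}-2$ with the following property for all large $n$ and $\epsilon=2^{J+2}/n$. Every learner that satisfies $R(\cA,b)\le K[\epsilon+\Psi(\epsilon,\eta_b)]$ for all $b$ has $R(\cA,0)\ge J\epsilon/32$.
\end{thm}
\noindent\textbf{Remark:} Suppose the first statement of Theorem \ref{thm:all} held with some $\lambda'(d)\ge1$ in place of $\lambda$. Apply it with parameter $64\lambda'\epsilon$ to the class above with $K=\lceil64\lambda'\rceil$. This gives $\lambda'\ge J/2048$, so the order $\log d$ in (\ref{eq:all}) is optimal.

\subsection{Summary: The Price of Not Knowing the Budget}
With a known budget, the optimal error has order $\min\{1,d\eta_b\}$. We therefore measure the price of not knowing it by
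\[
\rho_n=\inf_{\cA}\ \max_{0\le b<n}\ \frac{R(\cA,b)}{\min\{1,d\eta_b\}}.
\]
\begin{thm}\label{thm:price}
The following statements hold.
\begin{enumerate}
\item If $\st<\infty$, then for each $n$ one learner has $R(\cA,b)\le66\,\st\,\eta_b$ for all $b$.\label{item:finite}
\item If $\st=\infty$ and $R(\cA_n,0)\to0$, then $R(\cA_n,b_n)\to1$ for some sequence $b_n=o(n)$.\label{item:infinite}
\item For every class,
\[
\frac{\min\{\st,\sqrt n\}}{48d}\le\rho_n\le128\min\Big\{\frac{\st}{d},\sqrt{\frac nd}\Big\}.
\]
For halfspaces in $\mathbb{R}^{d-1}$ with $d\ge3$, moreover, $\rho_n\ge\frac1{96}\sqrt{n/d}$.\label{item:rho}
\end{enumerate}
\end{thm}

\begin{table}[h]
\centering
\caption{Learning without knowledge of the budget (Theorem \ref{thm:price}).}\label{table:price}
\begin{tabular}{lcc}
\hline
 & One learner for all $o(n)$ budgets & Order of $\rho_n$\\ \hline
$\st<\infty$ & Yes & $\st/d$, once $n\ge\st^2$\\
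$\st=\infty$ & No & Between $\sqrt n/d$ and $\sqrt{n/d}$\\
Halfspaces, $d\ge3$ & No & $\sqrt{n/d}$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Comparison with Related Works:} Earlier results concern the two ends of (\ref{eq:frontier}). \citet{hanneke2022} settle the end where the clean error is unconstrained. At the other end, the analysis of \citet{balcan2022} and the star number bound of \citet{hanneke2015} give ERM an error $O(\st\eta_b)$ for large samples, so Item \ref{item:finite} is essentially known. The lower bounds of \citet{balcan2022} limit what a learner can \emph{certify}. They do not limit where it can be correct, and the learner of \citet{hanneke2022} is in general correct on a much larger region. Theorems \ref{thm:lower} and \ref{thm:fixed} show that this advantage has to be paid for on clean data, and (\ref{eq:frontier}) gives the exchange rate over the whole range. Table \ref{table:price} also shows that the theorem of \citet{gao2021} depends on the order of its quantifiers. If the $o(n)$ budget is fixed before the learner, finite VC dimension suffices. If the learner is fixed first, finite star number is necessary and sufficient.

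\section{Examples}
\begin{prop}\label{prop:examples}
Each of the following classes has VC dimension $d$.
\begin{enumerate}
\item For parities on $\{0,1\}^d$, we have $\st_k(N)=\min\{d,N\}$ for all $k,N$.
\item For monotone conjunctions on $\{0,1\}^d$ and all $k,N$,
\[
\tfrac1{16}\min\big\{N,\,d\,2^{d/(8k)}\big\}\le\st_k(N)\le\min\big\{N,\,3d\,4^{d/k}\big\}.
\]
\item For halfspaces in $\mathbb{R}^{d-1}$ and $1\le k\le(d-1)/2$, the hypothesis of Theorem \ref{thm:cliff} holds, and $\st_k(N)\ge N/2$ for all $N$.
\end{enumerate}
\end{prop}

For parities, not knowing the budget costs only a constant factor. For halfspaces, pushing the clean error below a small multiple of $d\eta$ forfeits essentially all robustness at level $\eta$. Conjunctions lie in between: for $\epsilon\ge\eta$,
\[
\tfrac1{16}\min\big\{1,\,d\eta\,2^{d\eta/(16\epsilon)}\big\}\le\Psi(\epsilon,\eta)\le3d\eta\,4^{d\eta/\epsilon}.
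\]
So for $1\ll t\ll d$ and large $n$, dividing the clean error $d\eta$ by $t$ multiplies the best poisoned error by $2^{\Theta(t)}$, until that error becomes constant.

\section{Conclusion}
Under targeted poisoning, the VC dimension governs the error when the budget is known, and the $k$-star numbers govern it when the budget is not. They give the trade-off against any one budget up to constants, and the attainable error curves up to a factor $O(\log d)$ in the clean error. We do not have a constant-factor description of the entire curves for every class. Our results concern the realizable setting, and we make no claim about computational efficiency.

\newpage
\appendix
\part*{Appendix}

\section{Proof of Lemma \ref{lemma:basic}}
Monotonicity is immediate from Definition \ref{def:star}. On a shattered set of size $m=\min\{d,N\}$, taking $U=V$ to be the whole cube gives an $(m,m)$-pair. Hence $\st_k(N)\ge\min\{d,N\}$.

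An $(m,1)$-pair exists on $Z$ exactly when $G(Z)$ has a vertex of degree at least $m$. Such a vertex keeps degree $m$ when $Z$ is restricted to the directions of $m$ of its edges. Since degrees are at most $|Z|$, we get $\st_1(N)=\min\{\st,N\}$.

Finally, let $(U,V)$ be an $(m,\min\{k,m\})$-pair. The subgraph induced on $U\cup V$ has minimum degree at least $\min\{k,m\}$, and its average degree is at most $2d$ by (H1). If $k>2d$, this forces $m\le2d$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{Supporting Lemma}
Fix a learner $\cA$, a finite set $Z$ and a distribution $\mu$ on $Z$. For $u\in\cH|_Z$, let $D_u$ be the law of $(X,u(X))$ with $X\sim\mu$. This distribution is realizable. Put
\[
e_b(u,x)=\E_{S\sim D_u^n}\sup_{S'\in B_b(S)}\Pr[\cA(S',x)\ne u(x)],
\]
so that
\begin{align}
\sum_{x\in Z}\mu(x)\,e_b(u,x)=R(\cA,D_u,b)\le R(\cA,b).\label{eq:sum_e}
\end{align}

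\begin{lemma}\label{lemma:edge}
If $u$ and $v$ are neighbors in direction $x$, then $e_b(u,x)+e_0(v,x)\ge1-\mu(x)/\eta_b$.
\end{lemma}
\begin{proof}
Draw $X_1,\ldots,X_n$ independently from $\mu$. Label them by $u$ to obtain $S_u$, and by $v$ to obtain $S_v$. These two sequences differ in $M=|\{i:X_i=x\}|$ positions. If $M\le b$, then $S_v\in B_b(S_u)$, and since $u(x)\ne v(x)$,
\[
\sup_{S'\in B_b(S_u)}\Pr[\cA(S',x)\ne u(x)]+\Pr[\cA(S_v,x)\ne v(x)]\ge1.
\]
Taking expectations gives $e_b(u,x)+e_0(v,x)\ge\Pr[M\le b]$. By Markov's inequality, $\Pr[M\ge b+1]\le n\mu(x)/(b+1)=\mu(x)/\eta_b$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:pair}}
Let $(U,V)$ be the pair and $Z$ its underlying set. Let $E$ be the set of ordered pairs $(u,v)\in U\times V$ that are neighbors. Then $|E|\ge m|U|$ and $|E|\ge k|V|$. Since $|Z|\ge m$, some $z_0\in Z$ is the direction of at most $|E|/m$ elements of $E$. Let $E'$ consist of the other elements.

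Give mass $1/N$ to each point of $Z\setminus\{z_0\}$ and the remaining mass to $z_0$. Write $x_{uv}$ for the direction of $(u,v)$. Then
\begin{align*}
\frac{|E|}{N}\Big(1-\frac1m\Big)\Big(1-\frac1{N\eta_b}\Big)
&\overset{(a)}{\le}\sum_{(u,v)\in E'}\frac1N\big[e_b(u,x_{uv})+e_0(v,x_{uv})\big]\\
&\overset{(b)}{\le}|U|\,R(\cA,b)+|V|\,R(\cA,0)
\le|E|\Big[\frac{R(\cA,b)}m+\frac{R(\cA,0)}k\Big],
\end{align*}
where (a) uses Lemma \ref{lemma:edge}, and (b) uses (\ref{eq:sum_e}) and the fact that the edges at one vertex have distinct directions. Dividing by $|E|$ proves (\ref{eq:pair}).

\subsection{Remaining Proof of Theorem \ref{thm:lower}}
Let $N=\lceil2/\eta_b\rceil$, $k=\lceil24\epsilon/\eta_b\rceil$ and $m=\st_k(N)$. Then $2\le N\le3/\eta_b$ and $k\ge8N\epsilon$. Also $m\ge2$ by Lemma \ref{lemma:basic}. Lemma \ref{lemma:pair} yields
\[
\frac{R(\cA,b)}m+\frac{R(\cA,0)}{\min\{k,m\}}\ge\frac1{4N}.
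\]
If $k\le m$, the second term is at most $\epsilon/k\le1/(8N)$. If $k>m$, the second term is at most the first. In both cases
\[
R(\cA,b)\ge\frac m{8N}\ge\frac{m\eta_b}{24}=\frac1{24}\Psi(24\epsilon,\eta_b).
\]
The last inequality of the theorem follows from $m\ge\min\{d,N\}$.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\subsection{Proof of Lemma \ref{lemma:orient}}
\textbf{Item \ref{item:exists}.} We run the usual peeling of low-degree vertices on two copies of the vertex set. Let $m=s+1$ and $k'=\min\{k,m\}$. By the definition of $s$, the set $Z$ carries no $(m,k')$-pair. Start with $U=V=\cH|_Z$ and repeatedly perform one of the following steps:
\begin{itemize}
\item delete from $U$ a vertex with fewer than $m$ neighbors in the current $V$;
\item delete from $V$ a vertex with fewer than $k'$ neighbors in the current $U$.
\end{itemize}
While both sets are nonempty, a step is available because they do not form an $(m,k')$-pair. Once one set is empty, every vertex of the other can be deleted. So each vertex is eventually deleted from both sets.

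For neighbors $u$ and $v$, say that $v$ \emph{yields to} $u$ if $u$ was still in $U$ when $v$ was deleted from $V$. Each $v$ yields to at most $k'-1=\min\{k-1,s\}$ neighbors. If $v$ does not yield to $u$, then $v$ was still in $V$ when $u$ was deleted from $U$. Hence each $u$ has at most $m-1=s$ neighbors that do not yield to it.

If an endpoint of an edge yields to the other endpoint, orient the edge away from it, choosing arbitrarily when both yield. Leave all other edges unoriented. The two counts above bound the numbers of outgoing and of unoriented edges at each vertex.

\medskip
\noindent\textbf{Item \ref{item:converse}.} Let $(U,V)$ be an $(s,k')$-pair on at most $N$ points with $k'=\min\{k,s\}$, and let $E$ be its set of ordered neighboring pairs $(u,v)\in U\times V$. The edge of each such pair is directed away from $v$, directed away from $u$, or unoriented. Thus
\[
|E|\le\alpha|V|+(\alpha+\beta)|U|\le|E|\Big(\frac{\alpha}{k'}+\frac{\alpha+\beta}{s}\Big).
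\]
If $k'=k$, then $\alpha/k'\le1/2$ and so $s\le2(\alpha+\beta)$. If $k'=s$, then $s\le2\alpha+\beta$.

\subsection{Supporting Lemmas}
\begin{lemma}\label{lemma:loo}
Let $D$ be realizable and $s=\st_k(N)$. For independent $T\sim D^{N-1}$ and $(x,y)\sim D$,
\[
\Pr[P_{k,N}(T,x)=1-y]\le\frac{\min\{k-1,s\}}N,\qquad\Pr[P_{k,N}(T,x)=\bot]\le\frac sN.
\]
\end{lemma}
\begin{proof}
Draw $(x_1,y_1),\ldots,(x_N,y_N)$ from $D$ and let $Z=\{x_1,\ldots,x_N\}$. Almost surely the labels agree with a vertex $u$ of $G(Z)$. Hold out example $i$ and predict its label from the others. The set $Z$ and its orientation do not depend on $i$.

If $u$ is the only consistent vertex, the prediction is correct. Otherwise $x_i$ occurs only once in the sequence, and the predictor consults the edge at $u$ in direction $x_i$. Distinct such indices $i$ give distinct edges. The prediction is wrong exactly when this edge leaves $u$, and it is $\bot$ exactly when the edge is unoriented. So at most $\min\{k-1,s\}$ indices give a wrong label and at most $s$ give $\bot$. The examples are exchangeable, so averaging over $i$ proves the lemma.
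\end{proof}

We say that level $q$ \emph{elects} a label on $(S',x)$ if more than $2q$ of its $4q$ blocks vote for that label. This is defined whether or not Algorithm \ref{alg:cascade} reaches level $q$.

\begin{lemma}\label{lemma:level}
Let $N_q=\lfloor n/(4q)\rfloor+1$, $P_q=P_{k,N_q}$ and $s=\st_k(N_q)$. Let $D$ be realizable and let $b<q$ be a budget. Then $N_q\le\lceil2/\eta_b\rceil$, and over $S\sim D^n$ and $(x,y)\sim D$,
\begin{align}
\Pr[\exists S'\in B_b(S):\text{ level $q$ elects $1-y$ on }(S',x)]&\le\frac{16q}{n}\min\{k-1,s\},\label{eq:wrong}\\
\Pr[\exists S'\in B_b(S):\text{ level $q$ does not elect $y$ on }(S',x)]&\le\frac{32q}{n}\,s.\label{eq:fail}
\end{align}
\end{lemma}
\begin{proof}
Since $q\ge b+1$ and $\eta_b\le1$, we have $N_q\le1/(4\eta_b)+1\le2/\eta_b$.

On the clean sample $S$, let $W$ count the blocks that vote $1-y$, and let $W'$ count the blocks that do not vote $y$. Each block has $N_q-1$ examples and $1/N_q<4q/n$. Hence Lemma \ref{lemma:loo} gives
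\[
\E W\le4q\cdot\frac{4q}n\min\{k-1,s\},\qquad\E W'\le4q\cdot\frac{4q}n\cdot2s.
\]
Replacing $S$ by any $S'\in B_b(S)$ changes at most $b<q$ votes. The event in (\ref{eq:wrong}) thus requires $W+b>2q$, and so $W\ge q$. The event in (\ref{eq:fail}) requires $4q-W'-b\le2q$, and so $W'\ge q$. Markov's inequality gives both bounds.
\end{proof}

\subsection{Remaining Proof of Theorem \ref{thm:upper}}
Take $q=\hat b+1$, so that $q/n=\eta_{\hat b}$. Let $k=\lceil\epsilon/(32\eta_{\hat b})\rceil$ and $P_q=P_{k,N_q}$. On clean data, the output is wrong only if the level elects the wrong label or $\cA_0$ is wrong. By (\ref{eq:wrong}) and (H2),
\[
R(\cA,0)\le16\eta_{\hat b}(k-1)+\frac d{n+1}\le\frac\epsilon2+\frac\epsilon2.
\]
Under budget $\hat b$, the output is correct whenever the level elects $y$. By (\ref{eq:fail}) and monotonicity in $N$,
\[
R(\cA,\hat b)\le32\eta_{\hat b}\,\st_k(N_q)\le32\,\Psi(\epsilon/32,\eta_{\hat b}).
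\]

\section{Proof of Theorem \ref{thm:cliff}}
Let $\epsilon=R(\cA,0)$, which is positive by Theorem \ref{thm:lower}, and let $\gamma=\sqrt{\epsilon/(k\eta_b)}$. We may assume $\gamma<1/4$. Then $1/(\gamma\eta_b)>4k$, so $N=\lceil1/(\gamma\eta_b)\rceil$ satisfies $k\le N\le2/(\gamma\eta_b)$. Apply (\ref{eq:pair}) with $m=N-k+1$ and multiply by $m$:
\[
R(\cA,b)\ge\Big(1-\frac kN\Big)\Big(1-\frac1{N\eta_b}\Big)-\frac{m\epsilon}k\ge1-\frac kN-\frac1{N\eta_b}-\frac{N\epsilon}k.
\]
Here $k/N\le1/(N\eta_b)\le\gamma$ and $N\epsilon/k\le2\epsilon/(\gamma k\eta_b)=2\gamma$. Hence $R(\cA,b)\ge1-4\gamma$.

\section{Proof of Theorem \ref{thm:fixed}}
Write $b=\lfloor rn\rfloor$. Fix $(x,y)$ for which some $h\in\cH$ has $\err_D(h)<r$ and $h(x)\ne y$. Choose $\gamma>0$ with $\err_D(h)+\gamma<r$. Given $S\sim D^n$, mark every example that $h$ misclassifies, and also mark each example independently with probability $\gamma$. Replace all marked examples by $(x,h(x))$ to obtain $\tilde S$.

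The entries of $\tilde S$ are independent draws from a distribution $D'$ that does not depend on $n$. This distribution is realized by $h$ and gives mass at least $\gamma$ to $(x,h(x))$. Consistency therefore implies
\[
\Pr[\cA_n(\tilde S,x)=y]\le R(\cA_n,D',0)/\gamma\to0.
\]
Each example is marked with probability at most $\err_D(h)+\gamma<r$, so $\Pr[\tilde S\notin B_b(S)]\to0$ by the law of large numbers. It follows that
\[
\E_S\sup_{S'\in B_b(S)}\Pr[\cA_n(S',x)\ne y]\ge1-\Pr[\cA_n(\tilde S,x)=y]-\Pr[\tilde S\notin B_b(S)]\to1.
\]
Integrating over $(x,y)\sim D$ and applying Fatou's lemma gives the lower bound.

For the ERM bound, the target makes at most $b$ mistakes on any $S'\in B_b(S)$. So an empirical minimizer for $S'$ makes at most $b$ mistakes on $S'$, and at most $2b\le2rn$ on $S$. By uniform convergence for VC classes, with probability tending to one every $h\in\cH$ with at most $2rn$ mistakes on $S$ has $\err_D(h)<r'$. On this event, the attack can succeed only at the examples counted by $\Delta_D(r')$.

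\section{Proof of Theorem \ref{thm:all}}\label{app:all}
Let $\epsilon'=\epsilon/(32\lambda)$, and let $\cQ$ consist of the powers of two $1,2,4,\ldots$ that are less than $2n$. For $q\in\cQ$, use $k_q=\lceil\epsilon'n/q\rceil$ and $P_q=P_{k_q,N_q}$.

By Lemma \ref{lemma:basic}, either $k_q\le2d$ or $\st_{k_q}(N_q)\le2d$. So the right side of (\ref{eq:wrong}) at level $q$ is at most
\[
w_q=\frac{16q}{n}\min\{k_q-1,2d\}.
\]
We bound these numbers in three ranges.

\textbf{(Case 1):} $q/n\ge\epsilon'$. Then $k_q=1$ and $w_q=0$.

\textbf{(Case 2):} $\epsilon'/(2d)<q/n<\epsilon'$. There are at most $\log_2d+2$ such levels, and each has $w_q\le16\epsilon'$.

\textbf{(Case 3):} $q/n\le\epsilon'/(2d)$. These values of $q/n$ sum to at most $\epsilon'/d$, so their $w_q$ sum to at most $32\epsilon'$.

\noindent Altogether,
\begin{align}
\sum_{q\in\cQ}w_q\le16\epsilon'(\log_2d+4)=16\lambda\epsilon'=\frac\epsilon2.\label{eq:wsum}
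\end{align}
On clean data, a wrong output requires that some level elects the wrong label or that $\cA_0$ is wrong. Thus $R(\cA_\epsilon,0)\le\epsilon/2+d/(n+1)\le\epsilon$.

Now fix $b$, and let $q$ be the least power of two with $q\ge b+1$. Then $q/n<2\eta_b$, so $q\in\cQ$ and $k_q\ge\lceil\epsilon'/(2\eta_b)\rceil$. The output on a poisoned sample is correct if no level above $q$ elects the wrong label and level $q$ elects the correct one. All these levels exceed $b$, so Lemma \ref{lemma:level} applies to each of them. With (\ref{eq:wsum}) and Lemma \ref{lemma:basic}, we obtain
\[
R(\cA_\epsilon,b)\le\frac\epsilon2+\frac{32q}n\,\st_{k_q}(N_q)\le\frac\epsilon2+64\,\Psi(\epsilon'/2,\eta_b),
\]
which proves (\ref{eq:all}).

For (\ref{eq:complete}), let $\epsilon_0=R(\cB,0)$ and $\epsilon=1536\lambda\epsilon_0$. Theorem \ref{thm:lower} gives $\epsilon_0\ge d/(24n)$, so $\epsilon\ge2d/n$. It also gives
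\[
\Psi\big(\epsilon/(64\lambda),\eta_b\big)=\Psi(24\epsilon_0,\eta_b)\le24R(\cB,b).
\]
Substituting this into (\ref{eq:all}) completes the proof.

\section{Proof of Theorem \ref{thm:log}}
\textbf{The class.} Let $L=128K$ and $m_j=2^{J+1}L^{J+1-j}$ for $1\le j\le J+1$. The domain consists of a point $z_0$ and disjoint sets $Z_1,\ldots,Z_J$ with $|Z_j|=m_j$. Let $\cH$ contain all functions that vanish at $z_0$ and have at most $2^j$ ones in $Z_j$ for each $j$. Its VC dimension is $\sum_{j=1}^J2^j=2^{J+1}-2$. Take $n\ge\sum_{j=1}^J2^{J-j}m_j$. For $1\le j\le J$, set $b_j=2^{J-j}-1$ and $\theta_j=\eta_{b_j}=2^{J-j}/n$. Note that $\epsilon=2^{j+2}\theta_j$.

\medskip
\noindent\textbf{The required errors.} Fix $j$. In any $G(Z)$, orient each edge with direction in $Z_1\cup\dots\cup Z_j$ away from the endpoint that has label $1$ in that direction. Leave the other edges unoriented. This is an $(\alpha,\beta)$-orientation with $\alpha=2^{j+1}\le m_{j+1}$ and $\beta=\sum_{i=j+1}^Jm_i\le2m_{j+1}$. Since $\epsilon/\theta_j=2\alpha$, Item \ref{item:converse} of Lemma \ref{lemma:orient} gives $\Psi(\epsilon,\theta_j)\le6\theta_jm_{j+1}$. Also $\epsilon\le2\theta_jm_{j+1}$. The learner in the theorem therefore satisfies
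\begin{align}
R(\cA,b_j)\le8K\theta_jm_{j+1}=\frac{\theta_jm_j}{16}.\label{eq:required}
\end{align}

\noindent\textbf{Adding the clean errors.} Let $\mu$ give mass $\theta_j/2$ to each point of $Z_j$, for all $j$ at once, and the remaining mass to $z_0$. This is possible by the choice of $n$. Let $V$ be the set of hypotheses with exactly $2^i$ ones in every $Z_i$. Define $U_j$ in the same way, except that its members have $2^j-1$ ones in $Z_j$. In the notation of Appendix \ref{app:lower}, put
\[
\epsilon_j=\frac1{|V|}\sum_{v\in V}\sum_{x\in Z_j}\mu(x)\,e_0(v,x).
\]
Neither $\mu$ nor $V$ depends on $j$, so (\ref{eq:sum_e}) gives $\sum_{j=1}^J\epsilon_j\le R(\cA,0)$.

Let $E_j$ be the set of edges between $U_j$ and $V$. Their directions lie in $Z_j$, and
\[
|E_j|=2^j|V|=(m_j-2^j+1)|U_j|\ge m_j|U_j|/2.
\]
On each of these edges, Lemma \ref{lemma:edge} gives $e_{b_j}(u,x)+e_0(v,x)\ge1/2$. Multiplying by $\theta_j/2$ and averaging over $E_j$,
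\[
\frac{\theta_j}4\le\frac{|U_j|R(\cA,b_j)+|V|\epsilon_j}{|E_j|}\le\frac{2R(\cA,b_j)}{m_j}+\frac{\epsilon_j}{2^j}\le\frac{\theta_j}8+\frac{\epsilon_j}{2^j},
\]
where the last step uses (\ref{eq:required}). Hence $\epsilon_j\ge2^j\theta_j/8=\epsilon/32$. Summing over $j$ gives $R(\cA,0)\ge J\epsilon/32$.

\section{Proof of Theorem \ref{thm:price}}
\subsection{Proof of Items \ref{item:finite} and \ref{item:infinite}}
Lemma \ref{lemma:basic} gives $\Psi(\cdot,\eta)\le\st\eta$ and $d\le\st$. So Theorem \ref{thm:all} with $\epsilon=2d/n$ yields $R(\cA_\epsilon,b)\le2d/n+64\st\eta_b\le66\st\eta_b$.

Now suppose $\st=\infty$ and $\epsilon_n=R(\cA_n,0)\to0$. Let $b_n=\lceil n\sqrt{\epsilon_n}\rceil-1$, which is a valid budget and is $o(n)$. Since $\eta_{b_n}\ge\sqrt{\epsilon_n}$, Theorem \ref{thm:cliff} with $k=1$ gives $R(\cA_n,b_n)\ge1-4\epsilon_n^{1/4}\to1$.

\subsection{Proof of Item \ref{item:rho}}
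\textbf{Upper bound.} Item \ref{item:finite} and $R\le1$ give $\rho_n\le66\st/d$. For the other bound, take $\hat b+1=\lceil\sqrt{n/d}\rceil$ and a learner with $R(\cA,\hat b)\le64d\eta_{\hat b}$, as in the remark after Theorem \ref{thm:upper}. For $b\le\hat b$, the denominator $\min\{1,d\eta_b\}$ is at least $d/n$, so the ratio is at most $64(\hat b+1)\le128\sqrt{n/d}$. For $b>\hat b$, the denominator is at least $\sqrt{d/n}$, so the ratio is at most $\sqrt{n/d}$.

\medskip
\noindent\textbf{Lower bound.} Suppose that $k\le d$ and $m\in\mathbb{N}\cup\{\infty\}$ satisfy $\st_k(N)\ge\min\{m,N\}/2$ for all $N$. We show that
\begin{align}
\rho_n\ge\frac{\min\{m,\sqrt{kn}\}}{48d}.\label{eq:rho_ge}
\end{align}
The general bound is the case $k=1$, $m=\st$. The bound for halfspaces is the case $k=\lfloor(d-1)/2\rfloor\ge d/4$, $m=\infty$, by Proposition \ref{prop:examples}.

Let $\cA$ be any learner and $\rho$ its maximal ratio. Then $R(\cA,0)\le\epsilon:=\rho d/n$, and $\rho\ge1/24$ by Theorem \ref{thm:lower}. Let $q=\lceil24\rho d/k\rceil$. Since $24\rho d/k\ge1$, we have $q\le48\rho d/k$.

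If $q>n$, then $\rho d>kn/48\ge\sqrt{kn}/48$. Otherwise take $b=q-1$. Then $24\epsilon/\eta_b\le k$, and Theorem \ref{thm:lower} gives
\[
\rho d\eta_b\ge R(\cA,b)\ge\frac{\eta_b}{48}\min\Big\{m,\frac{2n}q\Big\}.
\]
So either $\rho d\ge m/48$, or $\rho d\ge n/(24q)\ge kn/(1152\rho d)$. The latter implies $\rho d\ge\sqrt{kn}/48$. This proves (\ref{eq:rho_ge}).

\section{Proof of Proposition \ref{prop:examples}}
The three VC dimensions are standard.

\subsection{Parities}
The set $\cH|_Z$ is a linear space over $\mathbb{F}_2$ of dimension at most $d$. The differences between a vertex and its neighbors are distinct unit vectors in this space, so there are at most $d$ of them. Hence $\st\le d$, and Lemma \ref{lemma:basic} gives the claim.

\subsection{Monotone Conjunctions}
\textbf{Upper bound.} By Lemma \ref{lemma:basic}, it suffices to prove $\st_k(N)\le3d\,4^{d/k}$ for $k\le2d$. We turn the thresholded majority rule of \citet{sayedi2010} into an orientation. Let $\theta=4^{-d/k}$ and order $Z=\{z_1,z_2,\ldots\}$. For a binary string $w$, let $c(w)$ be the number of vertices of $G(Z)$ that begin with $w$.

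The endpoints of an edge in direction $z_i$ share a prefix $w$ of length $i-1$. If some label $y$ has $c(wy)\le\theta c(w)$, choose one such $y$ and orient the edge away from the endpoint that begins with $wy$. Otherwise leave the edge unoriented. In that case both labels $y$ satisfy $c(wy)\le(1-\theta)c(w)$.

Along the prefixes of a fixed vertex, $c$ is nonincreasing, starts at a value of at most $2^d$, and ends at $1$. Each outgoing edge corresponds to a step that multiplies $c$ by at most $\theta$. Each unoriented edge corresponds to a step that multiplies $c$ by at most $1-\theta\le e^{-\theta}$. We thus have a $(k/2,\,d\ln2/\theta)$-orientation. Item \ref{item:converse} of Lemma \ref{lemma:orient} gives
\[
\st_k(N)\le k+(2\ln2)\,d\,4^{d/k}\le3d\,4^{d/k},
\]
where we used $k\le2d\le d\,4^{d/k}$.

\medskip
\noindent\textbf{Lower bound.} If $N\le d$ or $k>d/8$, the bound follows from $\st_k(N)\ge\min\{d,N\}$. Otherwise let $g=\lfloor d/(4k)\rfloor\ge2$ and $M=\min\{2^g,\lfloor N/(2k)\rfloor\}\ge1$. Choose $2k$ disjoint groups of $2g$ variables. For each group, choose $M\le\binom{2g}{g}$ points that have exactly $g$ ones inside the group and equal $1$ everywhere outside it. Let $Z$ be the set of these $2kM\le N$ points.

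A conjunction that contains all the variables of a group rejects all the points of that group. If it contains, from that group, just the $g$ variables on which one chosen point equals $1$, it accepts this point and rejects the other points of the group. Variables of the other groups have no effect on these points. So every pattern with at most one positive point per group belongs to $\cH|_Z$.

Let $U$ and $V$ be the sets of such patterns with $k-1$ and $k$ positive points, respectively. They form a $((k+1)M,k)$-pair, so $\st_k(N)\ge kM$. Finally, $k\lfloor N/(2k)\rfloor\ge N/4$, and the inequality $2^t\ge t$ with $t=d/(8k)$ gives
\[
k2^g\ge\frac k2\,2^{d/(8k)}\,2^{d/(8k)}\ge\frac d{16}\,2^{d/(8k)}.
\]

\subsection{Halfspaces}
For $N\ge k$, let $Z=\{(t,t^2,\ldots,t^{d-1}):t=1,\ldots,N\}$. We use the classical neighborliness of this moment curve. For $I\subseteq\{1,\ldots,N\}$ with $1\le|I|\le k$, the polynomial $\prod_{i\in I}(t-i)^2$ has degree at most $d-1$. So the condition $\prod_{i\in I}(t-i)^2\le0$ is an affine inequality in the coordinates, and it holds exactly at the points indexed by $I$. The empty pattern is also cut out by a halfspace.

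The patterns with $k-1$ ones and those with $k$ ones therefore form an $(N-k+1,k)$-pair on $Z$. If $N>d$, then $N>2k$ and $\st_k(N)\ge N-k+1\ge N/2$. If $N\le d$, then $\st_k(N)=N$ by Lemma \ref{lemma:basic}.

\end{document}
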